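# A Prime-Power Dichotomy for Compositional Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional automata learning tries to infer a concurrent system from global observations at a cost governed by its components rather than by its state space. For general synchronizing systems with an unknown decomposition, existing algorithms terminate but carry no such guarantee. We determine when the guarantee is achievable. We view a component as a variable of a finite *data type*, which each action may test and update. Parallel compositions over a fixed data type are learnable with polynomially many queries and polynomial-size hypotheses if and only if the updates form a permutation group that acts on each orbit as a group of prime-power order. In that case learning takes polynomial time and needs no membership queries. Otherwise we prove an unconditional superpolynomial lower bound, even for shortest counter-examples. Thus networks of bounded counters, stacks and FIFO channels are learnable, whereas networks of writable bits, or of counters modulo 6, are not. In particular, for fixed $k$, all $k$-bounded Petri nets with $n$ transitions are learnable in polynomial time with an optimal $\Theta(n^{k+1})$ queries.

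## 1. Introduction

Active automata learning builds a model of a black-box system by querying it. Angluin's $\mathtt{L^*}$ algorithm [Ang87] does so at a cost polynomial in the number of states. For a concurrent system this is of limited use, because the number of states is typically exponential in the number of components.

Compositional learning aims to remove this blow-up. Henry, Mousavi, Neele and Sammartino [HMNS25] treat a general form of the problem. The target is a parallel composition of transition systems that synchronize on shared actions, only global traces are visible, and the decomposition is unknown. Their algorithm is correct and terminates when counter-examples are shortest, and it saves many queries on random networks and Petri nets. Their work leaves the underlying question open: *which concurrent systems can be learned without paying for state explosion?*

In this paper, we answer this question in terms of the operations that components perform on their state. There are no restrictions on the number of components, on their alphabets, or on how many of them share an action. The boundary turns out to be arithmetic. For instance, networks of counters modulo $r$ are polynomially learnable exactly when $r$ is a prime power.

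The contributions are as follows.

- We prove a dichotomy for all finite data types (Theorem 4.4). On the tractable side, one learner runs in polynomial time, and another returns a polynomial-size decomposition into components of the given type. Both use polynomially many equivalence queries and accept arbitrary counter-examples.
- On the other side, every learner needs superpolynomially many queries or superpolynomially large hypotheses. No complexity assumption is used, and hypotheses may contain arbitrary components. The bound already applies to systems of two-state components.
- We learn $k$-bounded Petri nets in polynomial time with an asymptotically optimal number of queries (Theorem 5.6). For safe nets, $n(n+1)+1$ equivalence queries suffice, and the hypotheses can be Petri nets or compositions of two-state components (Theorem 5.7).

## 2. Related Work

Compositional algorithms have been given for products of outputs [Moe18], for interleaving components [LGHM23], and for synchronizing components with known [NS23] or unknown [HMNS25] alphabets. The last two come without a bound that is polynomial in the components. Angluin and Kharitonov [AK95] rule out polynomial-time learning of intersections of DFAs under cryptographic assumptions. Their result concerns automata of growing size and does not bound the number of queries.

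The closest positive result is due to Muscholl and Walukiewicz [MW22], who learn sound deterministic negotiations over a given distributed alphabet with polynomially many queries. Our Petri net results are incomparable with theirs: a negotiation may reuse an action name, whereas we need no soundness, no free-choice structure and no knowledge of the processes. Esparza, Leucker and Schlund [ELS11] learn workflow nets by way of an automaton for their behavior. Region-based synthesis [BBD15], including Schmitt's synthesis of flip-flop nets over $\mathbb F_2$ [Sch96], applies linear algebra to an explicitly given transition system. The $\alpha$-algorithm [AWM04] recovers a structurally restricted class of nets from logs. We know of no earlier learner for all safe nets that is polynomial in the size of the net.

Gavaldà, Tesson and Thérien [GTT06] relate the learnability of a *single* expression or program over a monoid to its algebraic structure. Nilpotent groups such as $\mathbb Z_6$ are tractable in their setting, but $\mathbb Z_6$ becomes intractable under parallel composition. Dalmau [Dal99] proves an algebraic learning dichotomy for quantified formulas.

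Several of our tools are borrowed. The learner is a closure algorithm in the style of Helmbold, Sloan and Warmuth [HSW92], applied to the classical description of $p$-group languages by subword counts [Eil76]. The adversary follows the fingerprint and certificate arguments of [Ang90, HPRW96]. We use the OR polynomials of Barrington, Beigel and Rudich [BBR94], and Lemma 6.5 adapts a block argument of Tardos and Barrington [TB98]. The idea of extracting subspaces from low-communication computations with Sanders' theorem [San12] comes from Hatami, Hosseini and Lovett [HHL18].

## 3. Preliminaries

**Notation and terminology.** Throughout, $\Sigma$ is an alphabet of $n$ actions, and words over $\Sigma$ are called *traces*. The *Parikh vector* $\Psi(\sigma)\in\mathbb N^\Sigma$ counts the occurrences of each action in $\sigma$. The number of occurrences of $v$ as a scattered subword of $\sigma$ is written $\binom{\sigma}{v}$. We let $[N]=\{1,\dots,N\}$, and maps act on the right.

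### 3.1. Transition Systems and Petri Nets

**Definition 3.1 (LTS, parallel composition).** A *labeled transition system* (LTS) $T$ has a finite set of states, an initial state, an alphabet and a partial deterministic transition function. Its language $\mathcal L(T)$ consists of the traces that can be executed from the initial state. Let $T_1,\dots,T_m$ have alphabets $\Sigma_1,\dots,\Sigma_m$ covering $\Sigma$. A trace belongs to $\mathcal L(T_1\parallel\dots\parallel T_m)$ iff, for each $i$, its projection onto $\Sigma_i$ belongs to $\mathcal L(T_i)$.

We give each component self-loops for the actions outside its alphabet. Parallel composition then amounts to intersection of languages.

**Definition 3.2 (Petri net).** A *Petri net* over $\Sigma$ has the actions as its transitions, and a finite set of places. Each place $s$ has an initial number of tokens and weights $\mathrm{pre}(s,a),\mathrm{post}(s,a)\in\mathbb N$. Action $a$ is enabled if each place $s$ holds at least $\mathrm{pre}(s,a)$ tokens, and firing it adds $\mathrm{post}(s,a)-\mathrm{pre}(s,a)$ tokens to $s$. The language of the net is its set of firing sequences. The net is *$k$-bounded* if no reachable marking puts more than $k$ tokens on a place, and *safe* if it is 1-bounded.

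We also use one kind of succinctly represented LTS.

**Definition 3.3 (Counting machine).** For a prime $p$ and a *degree* $\delta$, let
$$\Phi_{p,\delta}(\sigma)=\Big(\tbinom{\sigma}{v}\bmod p\Big)_{v\in\Sigma^{\le\delta}} .$$
A *counting machine* is given by a subspace $V_a\subseteq\mathbb F_p^{\Sigma^{\le\delta}}$ for each $a\in\Sigma$. Its state after $\sigma$ is $\Phi_{p,\delta}(\sigma)$, and $a$ is enabled iff the state lies in $V_a$. Its *dimension* is $|\Sigma^{\le\delta}|$.

Reading $a$ adds coordinate $v$ to coordinate $va$, simultaneously for all $v$ with $|v|<\delta$. Hence a step takes time polynomial in the dimension.

### 3.2. Active Learning of Concurrent Systems

The Learner knows $\Sigma$, and the Teacher knows the target language $L$. A *membership query* asks whether a trace is in $L$. An *equivalence query* submits a hypothesis $H$. The answer is *yes* if $\mathcal L(H)=L$, and otherwise a *counter-example* from the symmetric difference.

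Unless stated otherwise, a *hypothesis* is a parallel composition of explicitly given LTSs and counting machines. Its *size* is the total number of states of the former plus the total dimension of the latter.

**Definition 3.4 (Polynomial learnability).** A class of parallel compositions is *polynomially learnable* if there are a possibly randomized Learner and an integer $e\geq1$ with the following property. Take any target with $m$ components, and any Teacher that returns shortest counter-examples, all of length at most $\ell$. Then, with probability at least $1/2$, the Learner receives *yes* within $(n+m+\ell)^e$ queries, using only hypotheses of size at most $(n+m+\ell)^e$.

This notion is deliberately generous, since it serves for the lower bound. It does not limit running time, and it admits the hypotheses used in [NS23, HMNS25].

## 4. Data Types and Overview of the Approach

### 4.1. Data Types

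**Definition 4.1 (Data type).** A *data type* $\mathcal D=(Q,M)$ is a finite non-empty set $Q$ with a monoid $M$ of maps $Q\to Q$ that contains the identity. A *$\mathcal D$-component* is an LTS with state set $Q$ and any initial state, in which each action $a$ has a *guard* $\gamma_a\subseteq Q$ and an *update* $\theta_a\in M$. In state $s$, the action is enabled iff $s\in\gamma_a$, and it leads to $s\theta_a$. A *$\mathcal D$-system* is a parallel composition of $\mathcal D$-components.

When $M$ contains all maps, every LTS on $Q$ is a $\mathcal D$-component. A finite library of types can be treated as one type, by letting the product of the monoids act on the disjoint union of the state sets.

**Definition 4.2 (Primary type).** A data type is *primary* if $M$ is a group of permutations and, on each orbit, the induced permutation group has prime-power order (possibly 1). The prime may depend on the orbit.

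A library is primary iff each of its members is.

**Example 4.3.** A counter modulo $r$ is primary iff $r$ is a prime power. A bit that can be toggled is primary, and a bit that can be set to 1 is not. A counter of capacity $k$, such as a place of a $k$-bounded net, is a guarded counter modulo a prime $p>k$.

A FIFO channel of capacity $k$ also has a primary type. Encode messages as non-zero vectors over $\mathbb F_2$, and use a cyclic buffer of $2^j>k$ cells with a head and a tail pointer. Sending $v$ adds $v$ to the tail cell and advances the tail. Receiving $v$ adds $v$ to the head cell and advances the head. The guards require, respectively, that the channel is not full and that the head cell holds $v$. The group generated by these updates acts on the pointers by translations. An element that fixes the pointers adds a pointer-dependent vector to the buffer, and so has order at most 2. The group is therefore a 2-group. A bounded stack is treated in the same way with one pointer.

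### 4.2. Overview of the Approach

**Theorem 4.4 (Dichotomy).** For every data type $\mathcal D$, the following are equivalent.

1. $\mathcal D$ is primary.
2. $\mathcal D$-systems can be learned from $n^{O(1)}$ equivalence queries with arbitrary counter-examples, in time polynomial in $n$ and the length of the longest counter-example, with compositions of counting machines as hypotheses.
3. $\mathcal D$-systems can be learned from $n^{O(1)}$ equivalence queries with arbitrary counter-examples, with $\mathcal D$-systems of $n^{O(1)}$ components as hypotheses.
4. $\mathcal D$-systems are polynomially learnable.

Each of (2) and (3) implies (4). Section 5 derives both from (1). The point is that, for a primary type, "component $T$ allows action $a$" is a linear equation in subword counts. Synchronization conjoins such equations, so each action is enabled on a subspace, however many components take part in it. This subspace can be learned without finding the components.

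Sections 6 and 7 show that (4) implies (1). A non-primary type lets us hide a disjunction of $t$ out of $N$ bits in a system of size $N^{O(\sqrt t)}$. Other components force these bits to be either all 0 or almost all 1, so that queries reveal almost nothing about the disjunction. The main difficulty is to enforce this promise in such a way that no small hypothesis can tell the two cases apart.

## 5. Learning Primary Systems

### 5.1. The Span Learner

Fix maps $\Phi_1,\dots,\Phi_r$ from $\Sigma^*$ to vector spaces of dimensions $d_1,\dots,d_r$, possibly over different fields. Put $R=n(d_1+\dots+d_r)$.

**Definition 5.1 (Linear language).** A non-empty prefix-closed language $L$ is *linear* if there are subspaces $W_{j,a}$ such that, for all $\sigma\in L$ and $a\in\Sigma$,
$$\sigma a\in L\iff \Phi_j(\sigma)\in W_{j,a}\text{ for all }j .$$

Linear languages are closed under intersection. For a finite set $E$ of traces, let
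$$V_{j,a}(E)=\operatorname{span}\{\Phi_j(\rho)\mid \rho a\text{ is a prefix of a trace in }E\}.$$
Let $\langle E\rangle$ be the set of traces all of whose prefixes $\rho a$ satisfy $\Phi_j(\rho)\in V_{j,a}(E)$ for every $j$. The *span learner* starts from $E=\emptyset$. It repeatedly submits $\langle E\rangle$ and adds the counter-example to $E$.

**Lemma 5.2.** If $L$ is linear and $E\subseteq L$, then $E\subseteq\langle E\rangle\subseteq L$. The span learner identifies $L$ with at most $R+1$ equivalence queries.

*Proof.* The first inclusion holds by definition. Since $E\subseteq L$, we have $V_{j,a}(E)\subseteq W_{j,a}$, and the second inclusion follows by induction on the length of a trace. Every counter-example therefore lies in $L\setminus\langle E\rangle$. Adding it preserves $E\subseteq L$ and enlarges some $V_{j,a}(E)$. The dimensions of these spaces sum to at most $R$. ∎

**Remark 5.3.** The same learner works from logs alone. Let $E$ consist of $i$ independent traces from any distribution on $L$. Then a fresh trace lies outside $\langle E\rangle$ with probability at most $R/(i+1)$. Indeed, at most $R$ of the $i+1$ traces suffice to generate all the spaces, and each remaining trace is accepted by the hypothesis built from the others. The bound follows by symmetry.

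### 5.2. Primary Types

**Lemma 5.4.** Let $\mathcal D$ be primary. There are a finite set $\Pi$ of primes and a degree $\delta$, depending only on $\mathcal D$, with the following property. For each $\mathcal D$-component $T$ there are $p\in\Pi$ and linear forms $\lambda_{T,a}$ such that, for all $\sigma\in\mathcal L(T)$,
$$\sigma a\in\mathcal L(T)\iff\lambda_{T,a}(\Phi_{p,\delta}(\sigma))=0 .$$

*Proof.* The component stays in the orbit of its initial state $s$, on which $M$ induces a $p$-group $G$. In the group algebra $\mathbb F_p[G]$, the ideal $I$ spanned by the elements $g-1$ is nilpotent [Jen41]. Choose $\delta$ so that $I^{\delta+1}=0$ for every orbit, and let $\Pi$ contain the prime of each orbit.

Put $x_b=\theta_b-1\in I$. For $\sigma=b_1\cdots b_l$, expanding the product gives
$$\theta_{b_1}\cdots\theta_{b_l}=(1+x_{b_1})\cdots(1+x_{b_l})=\sum_{v\in\Sigma^{\le\delta}}\binom{\sigma}{v}\,x_{v_1}\cdots x_{v_{|v|}} .$$
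This is a linear function of $\Phi_{p,\delta}(\sigma)$. Compose it with the linear form on $\mathbb F_p[G]$ that sends $g\in G$ to 0 if $sg\in\gamma_a$, and to 1 otherwise. ∎

**Theorem 5.5.** In Theorem 4.4, (1) implies (2) and (3).

*Proof.* By Lemma 5.4, every $\mathcal D$-system has a linear language for the maps $\Phi_{p,\delta}$ with $p\in\Pi$. Here $R=O(n^{\delta+1})$. The language $\langle E\rangle$ is that of a composition of $|\Pi|$ counting machines, which Gaussian elimination computes in polynomial time. Lemma 5.2 gives (2).

For (3), let $\mathcal C(E)$ be the finite set of all $\mathcal D$-components over $\Sigma$ that accept $E$. For each $p\in\Pi$ and $a\in\Sigma$, consider the forms $\lambda_{T,a}$ of those $T\in\mathcal C(E)$ whose prime is $p$, and select components whose forms are a basis of their span. Let $H(E)$ be the composition of the at most $R$ selected components and one component that allows everything.

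If the selected components allow an action, so does every member of $\mathcal C(E)$. By induction on length, each trace of $H(E)$ is thus accepted by all of $\mathcal C(E)$. When $E\subseteq L$, this set contains the components of the target, so $\mathcal L(H(E))\subseteq L$. Moreover, $\mathcal L(H(E))$ is linear and contains $E$, so it contains $\langle E\rangle$. A counter-example to $H(E)$ therefore lies in $L\setminus\langle E\rangle$, and at most $R$ counter-examples occur. ∎

### 5.3. Petri Nets

For Petri nets we can determine the exponent exactly.

**Theorem 5.6.** Fix $k\ge1$. Every $k$-bounded Petri net can be learned in polynomial time with at most $n\binom{n+k}{k}+1$ equivalence queries, using hypotheses whose guards are polynomial equations in the Parikh vector. Every deterministic Learner needs $\Omega(n^{k+1})$ membership and equivalence queries, whatever its hypotheses.

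*Proof.* Fix a prime $p>k$. Let $\Phi(\sigma)$ list, modulo $p$, the $\binom{n+k}{k}$ monomials of degree at most $k$ in $\Psi(\sigma)$. After a firing sequence $\sigma$, the token count of a place $s$ is an affine function of $\Psi(\sigma)$ with value in $\{0,\dots,k\}$. On this set, the indicator of "fewer than $\mathrm{pre}(s,a)$ tokens" is a polynomial of degree at most $k$ over $\mathbb F_p$. Hence the language is linear for $\Phi$, and Lemma 5.2 applies.

For the lower bound, split $\Sigma$ into halves $\Sigma_1$ and $\Sigma_2$. Give each action a private input place with one token, so that it fires at most once. For each $k$-element set $I\subseteq\Sigma_1$ and each $b\in\Sigma_2$, we may add an initially empty place $s_{I,b}$. Each action of $I$ puts a token on it, and $b$ takes a token from it. All these nets are $k$-bounded.

The trace that lists $\Sigma_1\setminus I$ and then $b$ is a firing sequence iff $s_{I,b}$ is absent. These nets therefore have VC dimension $\Omega(n^{k+1})$ on the finite domain of repetition-free traces. By [MT92], learning a class of VC dimension $v$ takes $\Omega(v)$ membership and arbitrary equivalence queries. ∎

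Safe nets include all parallel compositions, with components of any size, in which no component has two transitions with the same label. For safe nets, a single learner achieves both polynomial time and an explicit concurrent model.

**Theorem 5.7.** Safe Petri nets can be learned in polynomial time with at most $n(n+1)+1$ equivalence queries, using either of the following as hypotheses:

- (a) parallel compositions of at most $n(n+1)$ two-state LTSs;
- (b) bounded Petri nets with at most $2n(n+1)$ places and weights written in binary.

*Proof.* Write $x(\sigma)=(1,\Psi(\sigma))$.

(a) Take $k=1$ and $p=2$ above, so that $\Phi=x\bmod 2$. For each action $a$, choose a basis of the linear forms that vanish on $V_a(E)$. For each basis form $\lambda$, a two-state component stores $\lambda(\Phi(\sigma))$. It is toggled by the actions whose coefficient in $\lambda$ is 1, and it allows $a$ only in state 0. The composition has language $\langle E\rangle$.

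(b) We work over $\mathbb Q$. Let $Z$ be spanned by the differences $x(\rho')-x(\rho)$, where $\rho$ and $\rho'$ are prefixes of one trace of $E$ with $\Psi(\rho)\equiv\Psi(\rho')\pmod 2$. Put
$$V_a=Z+\operatorname{span}\{x(\rho)\mid\rho a\text{ is a prefix of a trace in }E\}.$$
For each $a$, compute a basis of integer forms vanishing on $V_a$. Their coefficients have polynomially many bits.

Let $f$ be a basis form or its negative. Write $f_b$ for its coefficient at action $b$, and put $c=2^n\|f\|_\infty$. Create a place that holds $c+f(x(\sigma))$ tokens after $\sigma$, as follows. Action $a$ takes $c$ tokens and returns $c+f_a$. Any other action $b$ takes $\max(0,-f_b)$ and returns $\max(0,f_b)$. The places of $f$ and $-f$ hold $2c$ tokens together, so the net is bounded. It enables $a$ only if $x(\sigma)\in V_a$.

*The net accepts only traces of the target.* Each place of the target holds $\mu(x(\sigma))\in\{0,1\}$ tokens after $\sigma\in L$, for some integer form $\mu$. This number is determined by $\Psi(\sigma)\bmod 2$, so $\mu$ vanishes on $Z$. So does the first coordinate $x_0$.

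If $a$ does not occur in $E$, then $V_a=Z$ and the hypothesis never enables $a$. Otherwise $a$ needs at most one token from each place, and $\mu-x_0$ vanishes on $V_a$ for every input place of $a$. Hence $\sigma\in L$ and $x(\sigma)\in V_a$ imply $\sigma a\in L$.

*The net accepts $E$.* Let $\rho$ be a prefix of a trace in $E$. Its Parikh vectors modulo 2 describe a walk in $\mathbb F_2^n$. Shorten the walk by repeatedly jumping to the last visit of the current vertex and then taking one step. Fewer than $2^n$ steps remain, and each jump contributes an element of $Z$. Since $f$ vanishes on $Z$, we get $|f(x(\rho))|\le c$. Thus the place of $f$ never blocks an action $b\neq a$ along $E$. It does not block $a$ either, by the definition of $V_a$.

So every counter-example lies in $L$. If adding it left all $V_a$ unchanged, the last paragraph would show that the current net accepts it. Hence there are at most $n(n+1)$ counter-examples. ∎

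**Example 5.8.** Let $E=\{c,\,ac,\,bc,\,ab\}$. Since $x(ab)=x(a)+x(b)-x(\epsilon)$, the learner for safe nets concludes that $abc$ is possible. For 2-bounded nets this conclusion would be wrong, as the three actions may compete for two tokens. The quadratic monomials of Theorem 5.6 prevent it.

## 6. Hard Systems for Non-Primary Types

From now on, $\mathcal D=(Q,M)$ is not primary. One of two cases applies, and in each we fix primes $p<q$, a state $s$ and an update $g$ with $sg\ne s$.

- **Latch case.** Some update is not bijective. A power $g$ of it is then idempotent and differs from the identity. Choose $s$ with $sg\neq s$, and put $p=2$ and $q=3$.
- **Two-prime case.** $M$ is a group, and primes $p<q$ divide the order of the group induced on some orbit. By Cauchy's theorem, some $g,h\in M$ act on this orbit with orders $p$ and $q$. Choose $s$ in the orbit with $sg\ne s$. By transitivity, we can replace $h$ by a conjugate so that $sh\neq s$.

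### 6.1. Code Words and Tests

Let $A$ and $A'$ be non-empty sets of *$p$-variables* and *$q$-variables*, and let $X=\mathbb F_p^{A}\times\mathbb F_q^{A'}$.

**Definition 6.1 (Code word).** A *code word* $u$ lists eight vectors $a_1,\dots,a_4\in\mathbb F_p^A$ and $b_1,\dots,b_4\in\mathbb F_q^{A'}$, in this order and one coordinate at a time. Its letters are pairs (position, field element), and its length is $\ell_0=4|A|+4|A'|$. Its *value* is
$$\mathrm{val}(u)=(a_1+\dots+a_4,\;b_1+\dots+b_4)\in X .$$
The alphabet $\Sigma$ consists of these letters and one further action $\checkmark$. For $Y\subseteq X$, the language $L[Y]$ consists of all prefixes of code words and all traces $u\checkmark$ with $\mathrm{val}(u)\in Y$.

**Definition 6.2 (Test).** A *test* is a pair $(\alpha,\beta)$ of affine forms on $\mathbb F_p^A$ and $\mathbb F_q^{A'}$. A point of $X$ *passes* it if the pair of values is $(0,1)$, $(1,0)$ or $(1,1)$. Its *width* is the number of variables that occur in it.

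**Lemma 6.3.** Let $Y$ be the set of points that pass each of $r$ tests of width at most $w$. Then $L[Y]$ is the language of a $\mathcal D$-system with at most $\ell_0+1+3^{4w+1}r$ components.

*Proof.* All components start in $s$. Unspecified guards are $Q$, and unspecified updates are the identity.

Regard $\checkmark$ as the letter of position $\ell_0+1$. For each position $i$, take a component in which the letters of position $i$ have guard $\{s\}$ and update $g$, and those of position $i+1$ have guard $\{sg\}$. Together, these components allow exactly the prefixes of the traces $u\checkmark$ with $u$ a code word. It remains to block $\checkmark$ when a test $(\alpha,\beta)$ fails.

*Latch case.* The test depends on at most $4w$ positions. For each of the at most $3^{4w}$ failing assignments to them, take a component in which every letter that contradicts the assignment has update $g$. Give $\checkmark$ the guard $\{sg\}$. Since $g$ is idempotent, this component blocks $\checkmark$ exactly on that assignment.

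*Two-prime case.* For any forms $\alpha,\beta$, a component can be in state $sg^{\alpha}h^{\beta}$ after $u$, where the forms are evaluated at $\mathrm{val}(u)$. A letter that carries $v$ for a variable with coefficient $c$ gets update $g^{cv}$ or $h^{cv}$. The constant terms are included at the first $p$-position and the first $q$-position. All powers of $g$ precede all powers of $h$, so the two need not commute.

Using the pairs $(\alpha,0)$ and $(0,\beta)$, with guards $\{s,sg\}$ and $\{s,sh\}$ for $\checkmark$, two components enforce $\alpha,\beta\in\{0,1\}$.

Next, one of the four states $s,\ sg,\ sh,\ sgh$ differs from the other three. If $s\neq sgh$, this holds for $s$. If $s=sgh$, then $sg=sh^{-1}\neq sh$, because the $h$-cycle of $s$ has length $q\geq3$; so it holds for $sh$. Replacing $\beta$ by $1-\beta$ in the second situation, we obtain a third component that reaches this distinguished state exactly when $\alpha=\beta=0$. It blocks $\checkmark$ there. ∎

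### 6.2. Polynomials over Two Fields

We use two standard facts.

- **(F1)** A polynomial of degree at most $d$ that vanishes on a Hamming ball of radius $d$ in $\{0,1\}^N$ vanishes on all of $\{0,1\}^N$.
- **(F2)** Suppose that $c$ polynomials over $\mathbb F_p$ of degree at most $d$ vanish at $0$, and that $N>cd(p-1)$. Then they have a common zero in $\{0,1\}^N\setminus\{0\}$.

For (F1), move the center to $0$ and consider a minimal monomial of the multilinear form. If (F2) failed for $F_1,\dots,F_c$, then $\prod_j(1-F_j^{p-1})$ would agree on the cube with the multilinear polynomial $\prod_i(1-z_i)$, which has degree $N$.

Two fields together can express a disjunction with low degree.

**Lemma 6.4 ([BBR94]).** Let $t=\kappa^2$. There are polynomials $P$ over $\mathbb F_p$ and $P'$ over $\mathbb F_q$, of degree at most $q\kappa$, that take values in $\{0,1\}$ on $\{0,1\}^t$ and whose only common zero there is $0$.

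*Proof.* Let $p^i$ be the least power of $p$ above $\kappa$, and let $|z|$ be the Hamming weight. On the cube, $\binom{|z|}{p^j}$ is an elementary symmetric polynomial of degree $p^j$. By Lucas' theorem,
$$P(z)=1-\prod_{j<i}\Big(1-\tbinom{|z|}{p^j}^{p-1}\Big)$$
equals 0 if $p^i$ divides $|z|$, and 1 otherwise. Its degree is at most $p^i-1<p\kappa$. Define $P'$ likewise from $q$. The product of the two moduli exceeds $t$. ∎

If the degree is fixed and the number of variables grows, however, there are common zeros with almost all coordinates equal to 1.

**Lemma 6.5.** Fix $d\ge1$, and let $c\geq1$. Take at most $c$ polynomials over $\mathbb F_p$ and at most $c$ over $\mathbb F_q$, in $z_1,\dots,z_N$, all of degree at most $d$ and vanishing at $0$. They have a common zero $z\in\{0,1\}^N$ in which only $O(c^{d+2})$ coordinates equal 0. The constant depends only on $p,q,d$.

*Proof.* Let $z$ be a common zero of maximal support, and let $O$ be the set of its zero coordinates. For $C\subseteq O$, write $F(C)$ and $F'(C)$ for the values of the two families at $z+\mathbf 1_C$. Put
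$$r=cd(q-1)+1,\qquad r'=c\,r^d\,d(p-1)+1 .$$
Suppose that $|O|\ge rr'$, and choose $r$ disjoint pools of size $r'$ in $O$.

We pick a non-empty subset $C_j$ of each pool in turn, and write $C_J=\bigcup_{j\in J}C_j$. We maintain that $F(C_J)=0$ whenever $|J|\le d$. The new conditions on $C_j$ are $F(C_J\cup C_j)=0$ for $J\subseteq[j-1]$ with $|J|<d$. These are at most $cr^d$ equations of degree at most $d$ in the indicator vector of $C_j$, and the empty set satisfies them. By (F2), so does a non-empty subset of the pool.

As a function of the indicator vector of $J$, the value $F(C_J)$ has degree at most $d$. By (F1), it vanishes for all $J\subseteq[r]$. By (F2) over $\mathbb F_q$, some non-empty $J$ also has $F'(C_J)=0$. This contradicts maximality, so $|O|<rr'$. ∎

### 6.3. The Hard Family

Fix $e\geq1$, the exponent of the Learner that we want to defeat. Put
$$\kappa=2qe+2,\qquad t=\kappa^2,\qquad d=q\kappa .$$
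Let $N$ be large, $B=\lfloor\sqrt N\rfloor$ and $K=\lceil\log^8N\rceil$. Asymptotic notation refers to $N\to\infty$, with $\mathcal D$ and $e$ fixed. We call $z\in\{0,1\}^N$ *dense* if at most $B$ of its coordinates are 0.

All circuits below consist of binary AND and OR gates and have no constants. Let $\Gamma_0$ be a circuit with $N$ inputs and $O(N^2)$ gates that tests density; a sorting network provides one. Let $\Gamma_{l+1}$ be the OR of two disjoint copies of $\Gamma_l$. Each input of $\Gamma_l$ inherits an *index* $i\in[N]$.

The $q$-variables are the inputs and gates of the following disjoint circuits.

- **Monomials.** There are inputs $z_i=z_{\{i\}}$ for $i\in[N]$, and one AND gate computing $z_I=\bigwedge_{i\in I}z_i$ for each $I\subseteq[N]$ with $2\le|I|\le d$.
- **Certificates.** There are $K$ copies of $\Gamma_e$, with outputs $y_1,\dots,y_K$.
- **Pointers.** For each $i\in[N]$ there are inputs $x_{i,1},\dots,x_{i,K}$ and a chain of OR gates computing their disjunction $x_i$.

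The $p$-variables are copies $\hat z_I$ of the monomials, for $1\le|I|\le d$.

**Definition 6.6 (Valid point).** A point of $X$ is *valid* if all its coordinates are 0 or 1, all gates are correctly evaluated, $\hat z_I=z_I$ for all $I$, and
$$z_i\le x_i,\qquad x_{i,j}\le y_j,\qquad v\le z_i\ \text{ for each certificate input }v\text{ of index }i .$$

**Lemma 6.7.** Validity is a conjunction of $O(N^d)$ tests of width at most 3. In a valid point, $z$ is either $0$ or dense.

*Proof.* Recall that $q\ge3$. The test $(1,v)$ says that $v\in\{0,1\}$. For Boolean values, $(1,v'-v)$ says that $v\le v'$. A gate $w=v\wedge v'$ is expressed by $w\le v$, $w\le v'$ and $(1,v+v'-w)$. A gate $w=v\vee v'$ is expressed by $v\le w$, $v'\le w$ and the same third test. The tests $(\hat z_I,1-z_I)$ and $(1-\hat z_I,z_I)$ say that $\hat z_I$ and $z_I$ are the same bit. As $d\geq3$, there are $\Theta(N^d)$ variables and $O(N^d)$ tests.

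If $z_i=1$, then some $x_{i,j}=1$, and so $y_j=1$. Some copy of $\Gamma_0$ then has a dense input, and $z$ dominates that input. ∎

A *secret* is a tuple $\iota=(i_1,\dots,i_t)\in[N]^t$. Substitute $z_{i_1},\dots,z_{i_t}$ into the polynomials of Lemma 6.4 and multilinearize. This gives a linear form in the $\hat z_I$ and a linear form in the $z_I$, and hence a test of width at most $2^{t+1}$. A valid point passes it iff $z_{i_1}\vee\dots\vee z_{i_t}=1$.

Let $Y_\iota$ be the set of valid points that pass this test, and let $Y$ be the set of valid points with $z\ne0$. The targets and the *reference language* are
$$L_\iota=L[Y_\iota],\qquad \Lambda=L[Y].$$

**Proposition 6.8.** We have $n=\Theta(N^d)$ and $\ell_0=O(n)$. Each $L_\iota$ is the language of a $\mathcal D$-system with $O(n)$ components. Moreover, $L_\iota\subseteq\Lambda$, the two languages differ only on traces of length $\ell_0+1$, and for every trace $\sigma$ and uniformly random $\iota$,
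$$\Pr[\sigma\in\Lambda\setminus L_\iota]\le N^{-t/2}.$$

*Proof.* The size bounds follow from Lemmas 6.3 and 6.7. A trace in $\Lambda\setminus L_\iota$ has the form $u\checkmark$, where the vector $z$ of $\mathrm{val}(u)$ is dense and vanishes at $i_1,\dots,i_t$. For fixed $u$, this has probability at most $(B/N)^t$. ∎

## 7. The Adversary

The adversary will answer as though the target were $\Lambda$. For this it must be able to refute every small hypothesis. We treat explicit components first and counting machines second.

Both arguments use the following points of $Y$. Choose a dense $z$, a non-empty set $J\subseteq[K]$ and an element $j\in J$. Then:

- evaluate all $z_I$ and $\hat z_I$ at $z$;
- set $x_{i,j}=z_i$ for every $i$, set the other pointer inputs to 0, and evaluate the chains;
- give each certificate in $J$ a correct evaluation with output 1 in which each input of index $i$ is at most $z_i$, for example equal to $z_i$;
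- set all other certificates to 0.

The result lies in $Y$, and we call it a *$(z,J,j)$-point*. For fixed $j$, each pointer coordinate is either identically 0 or equal to some $z_i$.

### 7.1. Explicit Components

We need the following consequence of Sanders' Bogolyubov–Ruzsa lemma.

**Theorem 7.1 ([San12]).** If $C\subseteq\mathbb F_p^r$ has density at least $1/\Delta$, then $C-C+C-C$ contains a subspace of codimension $O(\log^7 2\Delta)$.

Indeed, $|C+C|\le\Delta|C|$. Theorem 1.1 of [San12] then puts inside $C-C+C-C$ a symmetric coset progression of dimension $O(\log^6 2\Delta)$ and size at least $\exp(-O(\log^72\Delta))\,|C|$. Passing to the subgroup part of the progression loses at most a factor $p$ per dimension.

**Lemma 7.2.** Suppose that a composition of explicit LTSs, with at most $S$ states in total, rejects $u\checkmark$ for every code word $u$ of value $0$. Then there are subspaces $U\subseteq\mathbb F_p^A$ and $U'\subseteq\mathbb F_q^{A'}$, of codimension $O(\log^72S)$, such that every point of $U\times U'$ is the value of a code word $u$ with $u\checkmark$ rejected.

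*Proof.* Complete each component with a rejecting sink. For $(a,b)\in X$, the code word $u$ with blocks $a,-a,a,-a,b,-b,b,-b$ has value $0$. Color $(a,b)$ by a component that rejects $u\checkmark$, together with its states at the ends of the eight blocks. There are at most $S(S+1)^8\le(2S)^9$ colors.

Take a largest color class, and let $C\subseteq\mathbb F_p^A$ and $C'\subseteq\mathbb F_q^{A'}$ be its projections. Both have density at least $(2S)^{-9}$. For any $a_1,\dots,a_4\in C$ and $b_1,\dots,b_4\in C'$, consider the code word with blocks
$$a_1,\,-a_2,\,a_3,\,-a_4,\,b_1,\,-b_2,\,b_3,\,-b_4 .$$
Block by block, it takes the chosen component through the same eight states, so its extension by $\checkmark$ is rejected. Now apply Theorem 7.1 to $C$ and to $C'$. ∎

**Lemma 7.3.** Let $U$ and $U'$ have codimension at most $c$, where $1\leq c=O(\log^7N)$. If $N$ is large, then $U\times U'$ meets $Y$.

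*Proof.* Write $U=\ker\psi$ and $U'=\ker\psi'$, where each map has $c$ coordinates. Let $\hat\nu(z)$ be the vector of $p$-monomials at $z$. Define three vectors of $\mathbb F_q^{A'}$, each zero outside the circuit concerned:

- $\nu(z)$ evaluates the monomials at $z$;
- $\xi_j(z)$ evaluates the pointers as in a $(z,J,j)$-point;
- $\eta_j(z)$ evaluates certificate $j$, with each input of index $i$ set to $z_i$.

The coordinates of $\psi(\hat\nu(z))$, and those of $\psi'(\nu(z)+\xi_j(z))$ for all $j\in[K]$, are polynomials in $z$ of degree at most $d$ that vanish at $0$. By Lemma 6.5, they have a common zero $z$ with $O((cK)^{d+2})$ zero coordinates. This number is polylogarithmic in $N$, so $z$ is dense.

Fix this $z$. Since $K>c(q-1)$, fact (F2) in degree 1 gives a non-empty $J\subseteq[K]$ with $\sum_{j'\in J}\psi'(\eta_{j'}(z))=0$. For any $j\in J$,
$$\Big(\hat\nu(z),\ \ \nu(z)+\xi_j(z)+\sum_{j'\in J}\eta_{j'}(z)\Big)$$
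is a $(z,J,j)$-point that lies in $U\times U'$. ∎

### 7.2. Counting Machines

Here we regard $Y$ as a set of 0/1-vectors.

**Lemma 7.4.** Let $N$ be large. If a polynomial $f$ of degree at most $e$, over any field, vanishes on $Y$, then $f(0)=0$.

*Proof.* A *weighting* of a finite set is an integer-valued function on it with sum 1. The *moment* of a monomial is the weighted sum of its values.

For dense $z$, consider the correct evaluations of $\Gamma_l$ that have output 1 and inputs dominated by $z$. We claim that they carry a weighting $\mu_{l,z}$ whose moments of degree at most $l$ do not depend on $z$.

For $l=0$, take the evaluation at $z$. For the inductive step, write $\mu=\mu_{l,z}$ and let $\mathbf 0$ be the point mass at the zero assignment. Set the new output to 1, and put
$$\mu_{l+1,z}=\mu\otimes\mathbf 0+\mathbf 0\otimes\mu-\mu\otimes\mu .$$
Take a monomial of degree at most $l+1$, and delete the new output from it. If nothing remains, its moment is 1. If it involves only one of the two copies, its moment is 0. If it involves both, it has degree at most $l$ in each, and its moment is independent of $z$ by induction. This proves the claim.

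For dense $z$ and non-empty $J\subseteq[K]$, weight the $(z,J,\min J)$-points by using $\mu_{e,z}$ independently on each certificate in $J$. Let $f_J(z)$ be the weighted sum of $f$ over these points. They lie in $Y$, so $f_J(z)=0$.

We now compute $f_J(z)$ one monomial of $f$ at a time. The factors belonging to certificates contribute a constant that does not depend on $z$. The other factors, if there are any, contribute either 0 or a non-constant monomial in $z$ of degree at most $de$. Thus $f_J$ is given on dense vectors by a polynomial of degree at most $de\le B$. By (F1), the constant term $c_J$ of this polynomial is 0.

Only monomials lying entirely within the certificates contribute to $c_J$. Suppose that such a monomial involves exactly the certificates in a non-empty set $J_0$. It contributes the same amount for all $J\supseteq J_0$, and 0 for all other $J$. Since $|J_0|\le e<K$, we have $\sum_{J\supseteq J_0}(-1)^{|J|+1}=0$. The constant term of $f$ contributes for every $J$, and $\sum_{J\neq\emptyset}(-1)^{|J|+1}=1$. Therefore
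$$0=\sum_{J\ne\emptyset}(-1)^{|J|+1}c_J=f(0).\qquad∎$$

### 7.3. Proof of the Lower Bound

**Proposition 7.5.** Let $S=O(n^e)$, and let $N$ be large. Every hypothesis of size at most $S$ disagrees with $\Lambda$ on a trace of length at most $\ell_0+1$.

*Proof.* Suppose that $H$ agrees with $\Lambda$ on all such traces. Let $u$ be a code word of value $0$. Since $0\notin Y$, the hypothesis accepts $u$ and rejects $u\checkmark$. We first show that no counting machine of $H$ rejects $u\checkmark$.

Such a machine has degree at most $e$, because $S<n^{e+1}$. Let $\Phi$ be its state map, and let $\lambda$ be a linear form vanishing on $V_\checkmark$. For $x\in X$, let $u_x$ be obtained from $u$ by adding the two parts of $x$ to the first and fifth blocks. Then $\mathrm{val}(u_x)=x$.

Each subword count of $u_x$ in $\Phi$ is a sum of functions of at most $e$ coordinates of $x$. On 0/1-vectors, $\lambda(\Phi(u_x))$ is therefore a polynomial in $x$ of degree at most $e$. It vanishes on $Y$, because $H$ accepts $u_x\checkmark$ for $x\in Y$. Lemma 7.4 gives $\lambda(\Phi(u))=0$. As $\lambda$ was arbitrary, $\Phi(u)\in V_\checkmark$.

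Hence the explicit components reject $u\checkmark$ for every $u$ of value $0$. Since $\log S=O(\log N)$, Lemmas 7.2 and 7.3 show that they also reject some $u'\checkmark$ with $\mathrm{val}(u')\in Y$. This trace lies in $\Lambda$, a contradiction. ∎

**Theorem 7.6.** If $\mathcal D$ is not primary, then $\mathcal D$-systems are not polynomially learnable.

*Proof.* Suppose that a Learner satisfies Definition 3.4 with exponent $e$. Consider the targets $L_\iota$ built for this $e$. Their traces have length at most $\ell_0+1$, and hypotheses are prefix-closed. Shortest counter-examples therefore have length at most $\ell_0+2$. By Proposition 6.8, the budget for both queries and hypothesis size is at most some $S=O(n^e)=O(N^{de})$.

For each hypothesis $H$ of size at most $S$, fix a shortest trace $\sigma_H$ on which $H$ disagrees with $\Lambda$. By Proposition 7.5, it exists and has length at most $\ell_0+1$.

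The Teacher for $L_\iota$ answers $H$ with $\sigma_H$ whenever $\sigma_H\notin\Lambda\setminus L_\iota$. In that case $\sigma_H$ is a counter-example for $L_\iota$. It is a shortest one, because $L_\iota$ and $\Lambda$ agree on all shorter traces. In all other cases, the Teacher gives any legal answer.

Fix the Learner's random choices. Run it with membership queries answered according to $\Lambda$, and with each hypothesis $H$ answered by $\sigma_H$, until it stops or would exceed its budget. This run never receives *yes*, and it does not depend on $\iota$. At most $S$ traces occur in it as membership queries or counter-examples.

If none of these traces lies in $\Lambda\setminus L_\iota$, then the run against the Teacher for $L_\iota$ is identical, and the Learner fails. By Proposition 6.8, a random $\iota$ escapes this with probability at most
$$S\,N^{-t/2}=O\big(N^{de-t/2}\big)=O(N^{-\kappa}),$$
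since $t/2=\kappa(qe+1)=de+\kappa$. Averaging over the random choices, some target is learned with probability $O(N^{-\kappa})$. For large $N$ this is less than $1/2$, a contradiction. ∎

Theorems 5.5 and 7.6 together prove Theorem 4.4.

**Remark 7.7.** The type of all maps on two states is not primary. Thus no algorithm in the setting of [HMNS25] can keep both its queries and its hypotheses polynomial, even on systems of two-state components. The adversary does use its freedom to choose among shortest counter-examples. We make no claim about a Teacher that must return the lexicographically first one.

## 8. Conclusion

We characterized the finite data types whose parallel compositions can be learned at polynomial cost from global observations. They are the permutation groups that act with prime-power order on every orbit. For these types, synchronization is an intersection of subspaces, and positive traces suffice to learn it. This covers Petri nets, stacks and channels of any fixed capacity. For every other type, the obstacle is information-theoretic, and neither a faster solver nor a better choice of decomposition removes it.

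Three questions remain. First, the learner that outputs an explicit decomposition for a general primary type is efficient in queries, but we have not shown it to be efficient in time; for safe nets, Theorem 5.7 achieves both. Second, our types permit arbitrary guards, and libraries with restricted guards may admit a finer classification. Third, we have not evaluated the learners experimentally. The Petri net benchmarks of [HMNS25] would be a natural first test.
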